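\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title[Powers of circular $\beta$-ensembles]{The independence threshold for powers of circular $\beta$-ensembles}
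\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{random matrix, high powers, circular $\beta$-ensemble, total variation, form factor}

\begin{document}

\begin{abstract}
Rains proved that the eigenvalues of the $m$th power of a Haar-distributed $N\times N$ unitary matrix are exactly independent once $m\ge N$. We prove a counterpart of this theorem for the circular $\beta$-ensemble and for its analytic perturbations of mean-field size. For every $\beta>0$, the $m$th powers of all $N$ eigenvalues approach independent uniform points in total variation as soon as $m/N\to\infty$. If $\beta$ is not an even integer, this condition is also necessary. For the unperturbed ensemble and $m/N\to\tau>\sqrt\beta/2$, we identify the limit of the total variation distance as the distance between two Gaussian product measures, determined by the form factor. For $\beta$ not an even integer, this limit is of order $\tau^{-1-\beta}$ as $\tau\to\infty$.
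\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The eigenvalues of a Haar-distributed element $H$ of the unitary group $\mathbb U(N)$ repel one another. A high power removes the repulsion completely, and the power needed is only $N$ \cite{rains,rains2}.

\begin{theorem}[Rains]\label{rains}
If $m\ge N$, then the eigenvalues of $H^m$, listed in random order, are independent and uniform on the unit circle.
\end{theorem}

The eigenangles of $H$ are the case $\beta=2$ of the \emph{circular $\beta$-ensemble}, whose density is proportional to
\[
\prod_{1\le i<j\le N}|e^{i\theta_i}-e^{i\theta_j}|^\beta .
\]
Theorem \ref{rains} holds because this density is a trigonometric polynomial of degree $N-1$ in each angle. The same argument gives exact independence when $\beta$ is an even integer and $m>\beta(N-1)/2$; see also \cite{hkpv}. It gives nothing for other $\beta$. In particular it misses the circular orthogonal ensemble, $\beta=1$, which models systems with time-reversal symmetry.

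Phillips \cite{phillips} showed that independence appears in the limit $m\to\infty$ whenever the angles have a joint density, and his second proof gives convergence in total variation. In that theorem $N$ is fixed and there is no estimate on $m$. This leaves open whether a threshold linear in $N$ is special to polynomial densities.

Earlier work for general $\beta$ concerns the traces of powers. For $\beta=2$ these are asymptotically Gaussian, by Diaconis and Shahshahani \cite{ds} for fixed powers and by Duits and Johansson \cite{dj} for arbitrary ones. For general $\beta$, Jiang and Matsumoto \cite{jm} bounded the moments of total degree at most $N$ and deduced Gaussian limits. Webb \cite{webb} treated a slowly growing number of traces, and Li \cite{li} gave a proof through orthogonal polynomials. We know of no earlier estimate, uniform in $N$, for the distance from the whole spectrum of a power to independence when $\beta$ is not an even integer.

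We show that the scale $m\asymp N$, known in physics as the Heisenberg time, governs every $\beta$. When $\beta$ is not an even integer, no fixed multiple of $N$ suffices, but any $m$ with $m/N\to\infty$ does. No exact formulas are used, so the result is stable under large perturbations of the density. We then compute how much dependence remains at $m\approx\tau N$, for the unperturbed ensemble and $\tau>\sqrt\beta/2$.

\subsection{Background and notation}

Let $\T=\R/2\pi\Z$ and $N\ge2$, and let $\mu$ be the Haar probability measure on $\T^N$. On a circle, $|s-t|$ denotes arc distance. Throughout, $\theta\in\T^N$ is random, $z_j=e^{i\theta_j}$, and the density of $\theta$ with respect to $\mu$ is
\begin{equation}\label{density}
p(\theta)=f(\theta)\prod_{i<j}|z_i-z_j|^\beta .
\end{equation}

\begin{definition}\label{regular}
Let $K\ge0$. The ensemble \eqref{density} is \emph{$K$-regular} if $f$ is positive and symmetric, extends holomorphically to $\{\max_j|\im\theta_j|<1/(1+K)\}$, and there satisfies
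\[
|f(\theta+iy)|\le f(\theta)\exp\Big(\frac{KN}2\sum_jy_j^2\Big)\qquad(\theta,y\text{ real}).
\]
\end{definition}

The circular $\beta$-ensemble is the case $K=0$. Section \ref{hyp} shows that the class contains $f\propto\exp(-N\sum_jV(\theta_j))$ for every real-analytic $V$, as well as matrix models that are not invariant under conjugation.

Let $q_m$ be the density of $m\theta=(m\theta_1,\dots,m\theta_N)\in\T^N$, and put
\[
d(m)=\frac12\int|q_m-1|\,d\mu,\qquad \Ent(q)=\int q\log q\,d\mu .
\]
Thus $d(m)$ is the total variation distance from $(z_1^m,\dots,z_N^m)$ to independent uniform points, and $2d(m)^2\le\Ent(q_m)$ by Pinsker's inequality. The traces and the \emph{form factor} are
\[
T_n=\sum_jz_j^n,\qquad S_N(n)=\frac1N\,\E|T_n|^2 .
\]
The \emph{pair function} $\rho$ is $N-1$ times the Lebesgue density of $N(\theta_2-\theta_1)$ on $\T_N=\R/2\pi N\Z$. It is even and continuous, and
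\begin{equation}\label{sffrho}
S_N(n)-1=\int_0^{2\pi N}e^{inx/N}\rho(x)\,dx .
\end{equation}
The number of angles in an arc $I$ is $\cN(I)$. For a sequence $\sigma=(\sigma_k)_{k\ge1}$, let $\gamma_\sigma$ be the law of independent rotation-invariant complex Gaussians $X_k$ with $\E|X_k|^2=\sigma_k$. We write $\gamma$ when every $\sigma_k=1$.

Constants $c,C>0$ may depend on $\beta$, $K$ and the parameters fixed in a statement, but never on $N$ or $f$. A variable $\xi\ge0$ is \emph{sub-Gaussian} if $\E e^{c\xi^2}\le2$ for such a constant. We use four published results.

\begin{enumerate}[(F1)]
\item On the unit sphere $\mathbb S^d$ with its uniform probability measure, every $F\in H^1$ satisfies $\Var F\le\frac1d\int|\nabla F|^2$. If $\int F^2=1$, then $\int F^2\log F^2\le\frac2d\int|\nabla F|^2$ \cite{mw}.
\item If $e^{-W}$ is a probability density on an open convex set, with $W\in C^2$ and $\nabla^2W>0$, then $\Var F\le\E\langle(\nabla^2W)^{-1}\nabla F,\nabla F\rangle$ for bounded smooth $F$ \cite{bl,bobkov}.
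\item For the circular $\beta$-ensemble, with angles taken in $(-\pi,\pi]$, the point process $\{N\theta_j\}$ converges in law in the vague topology \cite{ks}.
\item If $U_{(k)}$ is the $k$th smallest of $N$ independent uniform points $U_j\in[0,1]$, and $k=tN+O(1)$ with $0<t<1$, then
$\sqrt N(U_{(k)}-t)+N^{-1/2}\sum_j(\mathbf 1_{U_j\le t}-t)\to0$ in probability \cite{bahadur}.
\end{enumerate}

\subsection{Statement of main results}

Let $\omega_\beta(\tau)$ equal $\tau^{-1-\beta}$ if $\beta<1$, $\tau^{-2}\log\tau$ if $\beta=1$, and $\tau^{-2}$ if $\beta>1$. The first theorem is proved in Section \ref{sec2}.

\begin{theorem}\label{main1}
Fix $\beta>0$ and $K\ge0$. The following hold for every $N\ge2$ and every $K$-regular ensemble.
\begin{enumerate}[(a)]
\item If $m\ge CN$, then $2d(m)^2\le\Ent(q_m)\le C\,\omega_\beta(m/N)$.
\item If $\beta$ is not an even integer, then for each $\tau<\infty$ there is $c=c(\beta,K,\tau)>0$ such that $d(m)\ge c$ for all $1\le m\le\tau N$.
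\end{enumerate}
In particular, if $\beta$ is not an even integer, then along any sequence of $K$-regular ensembles, $d(m)\to0$ if and only if $m/N\to\infty$.
\end{theorem}

In Section \ref{sec3} we find the limiting distance on the scale $m\asymp N$.

\begin{theorem}\label{main2}
Consider the circular $\beta$-ensemble, with any $\beta>0$, and let $N\to\infty$ with $m/N\to\tau\in(\sqrt\beta/2,\infty)$. Then $S_N(m)$ converges to a finite number $S_\beta(\tau)$ that depends only on $\beta$ and $\tau$, and
\[
d(m)\longrightarrow D_\beta(\tau):=d_{TV}(\gamma_\sigma,\gamma),\qquad\text{where }\sigma_k=S_\beta(k\tau).
\]
If $\beta$ is an even integer, then $D_\beta(\tau)=0$ for $\tau\ge\beta/2$. Otherwise $D_\beta$ is positive on $(\sqrt\beta/2,\infty)$, and $c\tau^{-1-\beta}\le D_\beta(\tau)\le C\tau^{-1-\beta}$ for large $\tau$.
\end{theorem}

\begin{remark}
For $m\ge CN$, the expected number of pairs of angles within $1/m$ of each other is of order $N(N/m)^{1+\beta}$, by Lemma \ref{smallgap}. Each such pair is still correlated after the power is taken. When $m/N$ grows slowly there are almost linearly many of them, so Theorem \ref{main1} cannot be proved by discarding bad pairs. It holds because the power map hides which eigenvalues were neighbors. Theorem \ref{entropy} is the tool that measures this gain.
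\end{remark}

\section{Independence of the eigenvalues of high powers}\label{sec2}

Call a probability density $q$ on $\T^N$ \emph{admissible} if it is symmetric and continuous, and is smooth and positive where the coordinates are distinct. The density
\begin{equation}\label{qm}
q_m(x)=m^{-N}\sum_{\theta:\,m\theta=x}p(\theta)
\end{equation}
is admissible. For $k\ge1$ put
\[
\mathcal D_k=\sum_{j=1}^N(e^{ikx_j}-1)\,\partial_j,\qquad J_k(q)=\frac1{Nk^2}\int\frac{|\mathcal D_kq|^2}{q}\,d\mu .
\]

\begin{theorem}\label{entropy}
Every admissible density satisfies $\Ent(q)\le2\sum_{k\ge1}J_k(q)$.
\end{theorem}

The usual logarithmic Sobolev inequality on $\T^N$ has no factor $1/N$. We gain it by using symmetry and by differentiating only along vector fields that move all the points together. Section \ref{secent} proves the theorem and reduces $J_k(q_m)$ to the pair function. The rest of the section estimates the pair function and the moments of traces.

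\subsection{The entropy inequality}\label{secent}

We use the logarithmic Sobolev inequality for the uniform law on a simplex. Inequalities of this kind for Dirichlet laws are due to Stannat \cite{stannat}, and were applied to random quantile functions by D\"oring and Stannat \cite{doering}.

Let $\psi$ be bounded and smooth on the open simplex $\{y\in(0,1)^b:\sum y_i=1\}$, and set
\[
\cG(\psi)=\min_{a\in\R}\sum_iy_i(\partial_{y_i}\psi-a)^2 .
\]
The uniform law on the simplex is the image of the uniform law on $\mathbb S^{2b-1}\subset\mathbb C^b$ under $y_i=|w_i|^2$. The squared spherical gradient of the lifted function is $4\cG(\psi)$. The lift is bounded and is smooth outside finitely many subspheres of codimension two, which have zero capacity. It therefore lies in $H^1$ whenever $\int\cG(\psi)<\infty$. So (F1) gives
\begin{equation}\label{simplex}
\Var\psi\le\frac4{2b-1}\int\cG(\psi),\qquad\int\psi^2\log\psi^2\le\frac8{2b-1}\int\cG(\psi),
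\end{equation}
the second when $\int\psi^2=1$.

\begin{proof}[Proof of Theorem \ref{entropy}]
The points $x_1,\dots,x_N$ cut $(0,2\pi)$ into gaps of lengths $2\pi y_0,\dots,2\pi y_N$. Under $\mu$, the vector $y$ is uniform on the simplex with $b=N+1$. By symmetry $\psi=\sqrt q$ is a function of $y$, the $j$th smallest point being $2\pi(y_0+\dots+y_{j-1})$. By the chain rule, the step function
\[
\Phi(t)=2\pi\sum_j\mathbf 1_{x_j>t}\,\partial_{x_j}\psi,\qquad 0<t<2\pi,
\]
equals $\partial_{y_i}\psi$ on the $i$th gap. Hence $\cG(\psi)$ is the variance of $\Phi$ under $dt/2\pi$. The Fourier coefficients of $\Phi$ are
\[
\widehat\Phi(k):=\int_0^{2\pi}\Phi(t)e^{ikt}\,\frac{dt}{2\pi}=\frac{\mathcal D_k\psi}{ik}\qquad(k\ge1).
\]
Since $\Phi$ is real, Parseval's identity gives
\begin{equation}\label{parseval}
\int|\widehat\Phi(k)|^2d\mu=\frac N4J_k(q),\qquad\int\cG(\psi)\,d\mu=\frac N2\sum_{k\ge1}J_k(q).
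\end{equation}
Now apply the second inequality in \eqref{simplex}.
\end{proof}

From now on the ensemble is $K$-regular. Expanding the bound of Definition \ref{regular} to second order in $y$ shows that
\begin{equation}\label{semiconvex}
\nabla^2\log f\ge-KN .
\end{equation}
Put $h_j=\partial_j\log f$. For $v\in C^\infty(\T)$, write $v_j=v(\theta_j)$ and $\partial_v=\sum_jv_j\partial_j$. The function
\[
\dv(v):=\sum_jv'_j+\partial_v\log p=\sum_j(v_j'+v_jh_j)+\frac\beta4\sum_{i\ne j}(v_i-v_j)\cot\frac{\theta_i-\theta_j}2
\]
is smooth on all of $\T^N$. Since $p$ has an integrable gradient, we may integrate by parts:
\begin{equation}\label{ibp}
\E[F\dv(v)]=-\E[\partial_vF],\qquad F\in C^1(\T^N).
\end{equation}

\begin{lemma}\label{bochner}
Let $n=km$ and $\tau=n/N$. Then
\[
J_k(q_m)\le2\big(S_N(n)-1\big)+\frac{4K}{N\tau^2}+\beta\int_{-\pi N}^{\pi N}\min\Big\{1,\frac{\pi^2}{\tau^2x^2}\Big\}\rho(x)\,dx .
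\]
\end{lemma}

\begin{proof}
Let $B_n=\sum_jz_j^n\,\partial_j\log p$. By \eqref{qm}, $\mathcal D_kq_m/q_m$ is the conditional expectation of $(B_n-B_0)/m$ given $m\theta$. Therefore
\begin{equation}\label{jensen}
J_k(q_m)\le\frac2{Nn^2}\big(\E|B_n|^2+\E B_0^2\big).
\end{equation}

For real $v$, let $A=\sum_jv_j'$ and $B=\partial_v\log p$. Taking $F=B-A$ in \eqref{ibp} gives $\E B^2-\E A^2=\E[\partial_vA-\partial_vB]$. With $\mathbf v=(v_j)_j$,
\[
\partial_vA=\sum_jv_jv_j'',\qquad\partial_vB=\nabla^2\log p\,(\mathbf v,\mathbf v)+\partial_{vv'}\log p .
\]
Also $\E\,\partial_{vv'}\log p=-\E\sum_j(vv')'_j$, by \eqref{ibp} with $F=1$. Thus
\[
\E B^2=\E A^2+\E\sum_j\big(v_j'^2+2v_jv_j''\big)-\E\,\nabla^2\log p\,(\mathbf v,\mathbf v).
\]
Add the cases $v=\cos n\theta$ and $v=\sin n\theta$ and use \eqref{semiconvex}:
\[
\E|B_n|^2\le n^2N\big(S_N(n)-1\big)+KN^2+\frac\beta2\,\E\sum_{i\ne j}\frac{|z_i^n-z_j^n|^2}{|z_i-z_j|^2}.
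\]
The case $v=1$ gives $\E B_0^2\le KN^2$. The last quotient is at most $\min\{n^2,\pi^2|\theta_i-\theta_j|^{-2}\}$, so the lemma follows from \eqref{jensen}.
\end{proof}

\subsection{Counting eigenvalues}

For $0<\eta\le1/2$ and $x\in\T$, let
\[
g(t)=P(t)+iQ(t)=\frac{1+(1-\eta)e^{it}}{1-(1-\eta)e^{it}},\qquad G_{x,\eta}=\sum_jg(\theta_j-x).
\]
Here $P$ is the Poisson kernel and $Q$ its conjugate. For $|t|\le\pi$ we have $P(t)\asymp\eta/(\eta^2+t^2)$, $|g|\le2/\eta$, $|g'|\le P/\eta$ and $0\le tQ(t)\le2$. The next proof adapts the use of loop equations by Bourgade, Mody and Pain \cite{bmp}.

\begin{lemma}\label{count}
There is $\kappa=\kappa(\beta,K)\ge1$, with $\kappa=1$ if $K=0$, for which the following hold.
\begin{enumerate}[(i)]
\item For every $x$ and $\eta$ there is a sub-Gaussian $\xi$ such that
\[
|\im G_{x,\eta}|+(\re G_{x,\eta}-N)_+\le(\kappa-1)N+\xi/\eta .
\]
\item Fix $\lambda>1$. For every arc $I$ there is a sub-Gaussian $\xi$ such that the number of angles within distance $2\pi/N$ of $I$ is at most $\lambda\kappa N|I|/2\pi+\xi$.
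\end{enumerate}
\end{lemma}

\begin{proof}
Rotations preserve $K$-regularity, so take $x=0$ and $\theta_j\in(-\pi,\pi]$. Write $G=G_1+iG_2$. By \eqref{semiconvex} and periodicity,
\begin{equation}\label{hbound}
|h_j|\le2\pi KN .
\end{equation}
Applying \eqref{semiconvex} on the segment from $\theta$ to the vector with $\theta_i$ and $\theta_j$ exchanged gives $(h_i-h_j)(\theta_i-\theta_j)\ge-KN(\theta_i-\theta_j)^2$. So the numbers $h_j+KN\theta_j$ are ordered like the $\theta_j$. Hence there is $a$ with $|a|\le3\pi KN$ and $(h_j+KN\theta_j-a)Q(\theta_j)\ge0$ for all $j$. It follows that
\[
\sum_jQ(\theta_j)h_j\ge-3\pi KN|G_2|-2KN^2 .
\]
The identity $(g(s)-g(t))\cot\frac{s-t}2=i(g(s)g(t)-1)$ gives
\[
\dv(g)=\frac{i\beta}4(G^2-N^2)+\Big(1-\frac\beta2\Big)\sum_jg'(\theta_j)+\sum_jg(\theta_j)h_j .
\]
Taking real and imaginary parts,
\begin{align*}
\dv(P)&=-\tfrac\beta2G_1G_2+O\big((KN+\eta^{-1})G_1\big),\\
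\dv(Q)&\ge\tfrac\beta4(G_1^2-G_2^2-N^2)-CKN(|G_2|+N)-CG_1/\eta .
\end{align*}

Let $k\ge2$ be an integer. Use \eqref{ibp} with $v=P$ and $F=G_2^{2k-1}/G_1$. Since $|\partial_PG|\le\min\{G_1^2/\eta,\,2G_1/\eta^2\}$, we obtain
\[
\E G_2^{2k}\le C(KN+\eta^{-1})\,\E|G_2|^{2k-1}+Ck\eta^{-2}\,\E G_2^{2k-2},
\]
with $C$ independent of $k$. By H\"older's inequality, $\|G_2\|_{2k}\le C(KN+\sqrt k/\eta)$.

Next let $Y=(G_1-N)_+$, and use \eqref{ibp} with $v=Q$ and $F=Y^{2k-1}/(G_1+N)\ge0$. Since $|\partial_QG|\le2G_1/\eta^2$, we obtain
\[
\E Y^{2k}\le C\,\E\big[(K|G_2|+KN+\eta^{-1})Y^{2k-1}\big]+C\,\E\big[(G_2^2+k\eta^{-2})Y^{2k-2}\big].
\]
Hence also $\|Y\|_{2k}\le C(KN+\sqrt k/\eta)$. By Markov's inequality, for some $C_0$ the event $|G_2|+Y>C_0(KN+\sqrt k/\eta)$ has probability at most $e^{-2k}$. This proves (i) with $\kappa=1+C_0K$.

For (ii), let $\epsilon$ be small, let $I'$ be the $\epsilon|I|$-neighborhood of $I$, and take $\eta=c\epsilon^2|I|$. Each angle in $I$ contributes at least $1-\epsilon$ to $\int_{I'}\re G_{x,\eta}\,dx/2\pi$. An average of sub-Gaussian variables is sub-Gaussian, so (i) gives the stated bound for $\cN(I)$. Apply this to the $2\pi/N$-neighborhood of $I$, and absorb the extra constant into $\xi$.
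\end{proof}

In particular, the number of angles in an arc of length $O(1/N)$ has bounded moments of all orders. We use this without further comment. Put $\delta=\min\{1,\beta\}$.

\begin{lemma}\label{smallgap}
We have $\int_x^{x+1}\rho\le C$ for all $x$. Moreover, there is $a_N\in[c,C]$ such that
\[
\rho(x)=a_N|x|^\beta+O(|x|^{\beta+\delta}),\qquad|x|\le1 .
\]
\end{lemma}

\begin{proof}
For the first claim, cut $\T$ into $N$ equal arcs and apply the Cauchy--Schwarz inequality to the counts.

For the second, let $I$ be the arc of length $3\pi/N$ centered at a point $x_0$, take $\eta=1/N$, and freeze $\theta_3,\dots,\theta_N$. Put
\[
\Pi(\zeta)=\prod_{j\ge3}2\sin\frac{\zeta-\theta_j}2,\qquad\Lambda=1+\frac1N\Big|\sum_{j\ge3}g(\theta_j-x_0)\Big| .
\]
We claim that for complex $\zeta$ with $|\zeta-x_0|\le10/N$,
\begin{equation}\label{cartan}
\log|\Pi(\zeta)|-\frac1{|I|}\int_I\log|\Pi|\le C\Lambda .
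\end{equation}
At most $C\Lambda$ indices have $|\theta_j-x_0|\le20/N$, and each contributes at most $C$. For the other indices, expand the logarithm to first order at $x_0$. The remainders are $O(N^{-2}|\theta_j-x_0|^{-2})=O(P(\theta_j-x_0)/N)$, so they sum to $O(\Lambda)$. Also $\cot(t/2)=Q(t)+O(P(t))$ for $|t|>20/N$, while $Q(t)=O(P(t))$ for $|t|\le20/N$. So the first-order coefficients sum to $O(N\Lambda)$. This proves \eqref{cartan}.

Write $p=(N|z_1-z_2|)^\beta\phi(\theta_1,\theta_2)$. Then $\phi(s,t)$ is a constant times $f(s,t,\theta_3,\dots)\,|\Pi(s)\Pi(t)|^\beta$. Let $\phi_0$ be the geometric mean of $\phi$ on $I^2$. By \eqref{hbound}, \eqref{cartan} and Cauchy's estimate for $\Pi'$,
\[
\phi(s,t)\le e^{C\Lambda}\phi_0,\qquad|\phi(s,t)-\phi(s,s)|\le e^{C\Lambda}\phi_0\,(N|s-t|)^\delta\qquad(s,t\in I).
\]
Let $Z$ be the mean of $p$ over $(\theta_1,\theta_2)\in I^2$. By Jensen's inequality and \eqref{hbound}, both $Z$ and $|I|^{-1}\int_I\phi(s,s)\,ds$ are at least $c\phi_0$. Also $Z\le e^{C\Lambda}\phi_0$.

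Now integrate over the frozen variables, and call the integral of $\phi$ by the name $\Omega(s,t)$. Since $|\Lambda-|G_{x_0,\eta}|/N|\le5$, the integral of $e^{\pm C\Lambda}Z$ is comparable, by symmetry, to
\[
E_\pm=\E\big[e^{\pm C|G_{x_0,\eta}|/N}\cN(I)(\cN(I)-1)\big].
\]
Lemma \ref{count} gives $E_+\le C$. Therefore $\Omega\le C$ and $|\Omega(s,t)-\Omega(s,s)|\le C(N|s-t|)^\delta$ on $I^2$. Moreover, by Cauchy--Schwarz,
\[
\frac1{|I|}\int_I\Omega(s,s)\,ds\ge cE_-\ge c\big(\E[\cN(I)(\cN(I)-1)]\big)^2 .
\]
The average of $\cN(I)$ over $x_0$ is $3/2$. Averaging the last display over $x_0$ and using Jensen's inequality gives $\int_\T\Omega(s,s)\,ds\ge c$. The lemma now follows from
\[
\rho(x)=\frac{N-1}{2\pi N}\,\big(N|e^{ix/N}-1|\big)^\beta\int_\T\Omega(s,s+x/N)\,\frac{ds}{2\pi}.\qedhere
\]
\end{proof}

\subsection{Complex deformations}

To use Lemma \ref{bochner} we need cancellation in \eqref{sffrho} at all distances up to $\pi N$. We obtain it by the complex translation method of McBryan and Spencer \cite{ms}. All angles are moved by the same function, so the singularities of $p$ cause no difficulty.

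Let $u:\T\to\R$ be Lipschitz, and write $u_j=u(\theta_j)$ and $\mathbf u=(u_j)_j$. For complex $a$ with $|\re a|\,\|u'\|_\infty<1$ and $|\im a|\,\|u\|_\infty<1/(1+K)$, define
\[
M_a=\frac{f(\theta+a\mathbf u)}{f(\theta)}\prod_j(1+au_j')\prod_{i<j}\bigg(\frac{\sin\frac12(\theta_i-\theta_j+a(u_i-u_j))}{\sin\frac12(\theta_i-\theta_j)}\bigg)^\beta .
\]
Each quotient of sines has positive real part, and we take its principal power. Thus $M_a$ is holomorphic in $a$, and it is bounded in $\theta$, locally uniformly in $a$. For a trigonometric polynomial $H$,
\begin{equation}\label{deform}
\E H(\theta)=\E\big[H(\theta+a\mathbf u)M_a\big].
\end{equation}
This is a change of variables for real $a$, and it extends to complex $a$ by analytic continuation.

We have $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$, and $1+t\sinh^2y\le(\cosh y)^{2t}\le e^{ty^2}$ for $t\ge1$. So for $-1\le b\le1$,
\begin{equation}\label{energy}
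\log|M_{ib}|\le\cE(u):=\frac\beta4\sum_{i\ne j}\frac{(u_i-u_j)^2}{|z_i-z_j|^2}+\frac12\sum_ju_j'^2+\frac{KN}2\sum_ju_j^2 ,
\end{equation}
where we set $u'=0$ at points of non-differentiability. We will build $u$ from the profiles
\[
w_r(t)=\log_+\frac{L+Nr}{L+N|t|},\qquad L\ge1,\quad L/N\le r\le1 .
\]
They satisfy
\begin{equation}\label{wlip}
|w_r(s)-w_r(t)|\le\min\Big\{\Big|\log\frac{|s|}{|t|}\Big|,\ \log\Big(1+\frac{N|s-t|}L\Big)\Big\}.
\end{equation}

\begin{lemma}\label{energylem}
Fix $\epsilon>0$ and an integer $k\ge1$. Let
\[
u(t)=\frac AN\sum_{a=1}^k\pm w_{r_a}(t-x_a),\qquad\ell_a=\log(1+Nr_a/L),
\]
with arbitrary signs, where $|x_a-x_b|\ge4r_a$ for $a\ne b$. Then there is $\Xi\ge0$ with $\E e^\Xi\le2$ such that
\[
\cE(u)\le A^2\Big((1+\epsilon)\frac{\beta\kappa^2}8\sum_a\ell_a+C+\frac{C\,\Xi}{L^2}\Big).
\]
The constant $C$ does not depend on $A$ or $L$. If $k=1$, a single $\Xi$ serves for all $x_1$ in a given arc of length $2\pi/N$.
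\end{lemma}

\begin{proof}
First take one center, at $0$, and write $w=w_r$ and $\ell=\ell_1$. Fix $\lambda>1$, close to $1$ in terms of $\epsilon$. Partition $\R$ into
\[
I_0=\tfrac LN[-1,1],\qquad I_{\pm l}=\pm\tfrac LN(\lambda^{l-1},\lambda^l]\quad(l\ge1).
\]
Take the angles in $(-\pi,\pi]$ and let $\nu_l=2\pi\#\{j:\theta_j\in I_l\}/(N|I_l|)$. By Lemma \ref{count}(ii) there are sub-Gaussian $\xi_l$ with
\begin{equation}\label{nul}
\nu_l^2\le\lambda^3\kappa^2+CL^{-2}\lambda^{-2|l|}\xi_l^2 .
\end{equation}
This remains true if the center moves by at most $2\pi/N$. Put $\Xi=c\sum_l\lambda^{-2|l|}\xi_l^2$. For small $c$, Jensen's inequality gives $\E e^\Xi\le2$.

Regard $w$ as a function on $\R$ supported in $[-r,r]$, and put
\[
\Psi(s,t)=\Big(\frac{w(s)-w(t)}{s-t}\Big)^2,\qquad c_l=\sum_{l'}|I_l||I_{l'}|\sup_{I_l\times I_{l'}}\Psi .
\]
Since $2\nu_l\nu_{l'}\le\nu_l^2+\nu_{l'}^2$,
\begin{equation}\label{schur}
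\frac1{N^2}\sum_{i\ne j}\Psi(\theta_i,\theta_j)\le\frac1{4\pi^2}\sum_lc_l\nu_l^2 .
\end{equation}
Summing a geometric series, we also have
\begin{equation}\label{wsum}
\sum_{l:\,I_l\cap[-r,r]\ne\emptyset}|I_l|\sup_{I_l}(1+w^2)\le Cr .
\end{equation}
We bound the $c_l$ in three steps.

By the second bound in \eqref{wlip}, the term with indices $(l,0)$ or $(0,l)$ is at most $C\lambda^{-|l|/2}$.

For $l\ne0$, apply the first bound in \eqref{wlip} to the terms with $l'\ne0$, and use the variable $v=\log|s/t|$. Their sum, divided by $\log\lambda$, is bounded by a Riemann sum that does not depend on $l$ and converges as $\lambda\to1$ to
\[
\int_\R\Big(\frac{v^2}{4\sinh^2(v/2)}+\frac{v^2}{4\cosh^2(v/2)}\Big)dv=\frac{2\pi^2}3+\frac{\pi^2}3=\pi^2 .
\]
At most $2\ell/\log\lambda+2$ of these intervals $I_l$ meet $[-r,r]$.

Finally, if $|s|>r$ then $\Psi(s,t)\le Cs^{-2}(1+w(t)^2)\mathbf 1_{|t|\le r}$. By \eqref{wsum}, the $c_l$ for the intervals disjoint from $[-r,r]$ have sum at most $C$.

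Altogether $\sup_lc_l\le C$, and $\lambda^3\sum_lc_l\le(1+\epsilon)2\pi^2\ell+C$ if $\lambda$ is close enough to $1$. By \eqref{nul} and \eqref{schur},
\[
\frac{\beta A^2}{4N^2}\sum_{i\ne j}\Psi(\theta_i,\theta_j)\le A^2\Big((1+\epsilon)\frac{\beta\kappa^2}8\ell+C+\frac{C\,\Xi}{L^2}\Big).
\]
Whenever $w(s)\ne w(t)$ and $s,t\in(-\pi,\pi]$, we have $|e^{is}-e^{it}|^{-2}\le(s-t)^{-2}+C$. So the rest of $\cE(u)$ is at most $CA^2$ times the sum of the first two of the quantities
\begin{equation}\label{three}
\frac1N\sum_jw(\theta_j)^2,\qquad\frac1{N^2}\sum_jw'(\theta_j)^2,\qquad\Big(\frac1{Nr}\sum_jw(\theta_j)\Big)^2 .
\end{equation}
By \eqref{wsum} and $|w'(t)|\le N/(L+N|t|)$, all three are at most $C(1+\sup_l\nu_l^2)\le C+C\Xi/L^2$. This settles the case $k=1$.

For several centers, the supports of the profiles at $x_a$ and $x_b$ are at distance at least $2\max\{r_a,r_b\}$. Their cross term in the quadratic form $\cE$ is therefore at most
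\[
\frac{CA^2}{N^2r_ar_b}\sum_iw_{r_a}(\theta_i-x_a)\sum_jw_{r_b}(\theta_j-x_b),
\]
which is controlled by the third quantity in \eqref{three} at the two centers. Take $\Xi$ to be the average of the variables obtained for the $k$ centers.
\end{proof}

\subsection{The form factor}

\begin{lemma}\label{plateau}
If $\tau=n/N\ge C$, then with $a_N$ as in Lemma \ref{smallgap},
\[
S_N(n)-1=-2a_N\Gamma(1+\beta)\sin\Big(\frac{\pi\beta}2\Big)\tau^{-1-\beta}+O(\tau^{-1-\beta-\delta/2}).
\]
\end{lemma}

\begin{proof}
For $0<x<2\pi N$, let $|x|=\min\{x,2\pi N-x\}$ and $y(x)=A\log(1+\min\{|x|,N\})$, where $A<1/(2+2K)$ is a small constant.

\emph{Step 1: continuation of $\rho$.} Let $1\le R\le\pi N$. Take $L=1$, $r=\min\{1,R/N\}$ and $u(t)=-\frac ANw_r(t-\theta_1)$, so that the profile is centered at the first angle. For real $a$ with $|a|<1/A$, consider the map $\theta\mapsto\theta+a\mathbf u$. It translates $\theta_1$ by a constant, and it applies a fixed bi-Lipschitz homeomorphism of $\T$ to each difference $\theta_j-\theta_1$. When $|x|\le R$, it sends $x=N(\theta_2-\theta_1)$ to $x+ay(x)$. Changing variables in the integral that defines $\rho$ gives
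\begin{equation}\label{rhocont}
\rho(x+ay(x))=\rho(x)\,\E\big[\widetilde M_a\,\big|\,N(\theta_2-\theta_1)=x\big],\qquad0<|x|\le R,
\end{equation}
where $\widetilde M_a$ is $M_a$ without the factors $1+au_j'$ for $j=1,2$.

The right side is holomorphic for $|\re a|<1/A$ and $|\im a|<2$. So $\rho$ extends holomorphically to a rectangle centered at each $x$. These extensions agree on overlaps, because they agree on the real axis. Hence $\rho$ is holomorphic on a neighborhood of
\[
\mathcal O=\{x+iy:0<x<2\pi N,\ |y|\le y(x)\}.
\]

\emph{Step 2: polynomial bounds.} Let $-1\le b\le1$, and let $\cE_i$ be the energy \eqref{energy} of the profile centered at $\theta_i$. By \eqref{rhocont} and symmetry,
\[
\int_{|x|\le R}|\rho(x+iby(x))|\,dx\le\frac1N\,\E\sum_ie^{\cE_i}\,\#\{j:N|\theta_j-\theta_i|\le R\}.
\]
Cut $\T$ into $N$ equal arcs. For $\theta_i$ in a given arc, Lemma \ref{energylem} gives $\cE_i\le CA^2(1+\log R+\Xi)$. Fix $A$ so small that $CA^2\le1/2$. Then H\"older's inequality and Lemma \ref{count}(ii) bound the right side by $CR^2$.

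If $|y|\le y(x)/2$, the disc of radius $y(x)/4$ about $x+iy$ lies in $\mathcal O$. Integrate the last bound over $b$, and use the mean value property on this disc. This gives
\begin{equation}\label{rhobound}
|\rho(x+iy)|\le\frac{C(1+|x|)^2}{y(x)}\le C\big(|x|^{-1}+|x|^2\big),\qquad|y|\le y(x)/2 .
\end{equation}

\emph{Step 3: the singularity.} For a small constant $\varphi_0$, the bound \eqref{rhobound} holds in the sector $0<|\zeta|\le1$, $0\le\arg\zeta\le\varphi_0$. Let $E(\zeta)=\rho(\zeta)-a_N\zeta^\beta$. The function
\[
\log|E(\zeta)|-\Big(\beta+\delta-(1+\beta+\delta)\frac{\arg\zeta}{\varphi_0}\Big)\log|\zeta|
\]
is subharmonic in the sector, because $\arg\zeta\,\log|\zeta|$ is harmonic. By Lemma \ref{smallgap} and \eqref{rhobound}, it is at most $C$ on the boundary away from $0$, and it grows at most logarithmically at $0$. By the Phragm\'en--Lindel\"of principle it is at most $C$ throughout. Hence $|E(\zeta)|\le C|\zeta|^{\beta+\delta/2}$ in a narrower sector $0\le\arg\zeta\le\varphi_1$, with $\varphi_1$ constant.

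\emph{Step 4: moving the contour.} Move the integral \eqref{sffrho} to the curve $\zeta=x+ib_0y(x)$. Here $0<b_0\le1/2$ is a constant so small that the part with $x\le1/2$ lies in the narrower sector. Since $\rho(2\pi N-\bar\zeta)=\overline{\rho(\zeta)}$ and $n$ is an integer, the integral is twice the real part of its portion over $0<x\le\pi N$.

On the curve, $|e^{i\tau\zeta}|\le(1+x)^{-c\tau}$ for $x\le\pi N$. By \eqref{rhobound}, the part with $x\ge1/2$ is $O(e^{-c\tau})$ when $\tau\ge C$. On the part with $x\le1/2$, the term $E$ contributes $O(\tau^{-1-\beta-\delta/2})$, and the term $a_N\zeta^\beta$ contributes
\[
a_N\Gamma(1+\beta)e^{i\pi(1+\beta)/2}\tau^{-1-\beta}+O(e^{-c\tau}).
\]
Taking twice the real part proves the lemma.
\end{proof}

\subsection{Moments of traces}

Fix $\tau_2>\tau_1>\kappa\sqrt\beta/2$ and put $A=4\tau_1/(\beta\kappa^2)$. Choose $\epsilon>0$ and $\alpha\in(\frac12,1)$ with
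\begin{equation}\label{alpha}
\alpha<A(\tau_1-2\epsilon)-(1+\epsilon)\frac{\beta\kappa^2A^2}8 .
\end{equation}
This is possible because the right side equals $2\tau_1^2/(\beta\kappa^2)>\frac12$ at $\epsilon=0$. Let $\chi$ be a real even Schwartz function with $\int\chi=1$ and Fourier transform supported in $[-\epsilon,\epsilon]$. Then $|\chi(\zeta)|\le C_De^{\epsilon|\im\zeta|}(1+|\zeta|)^{-D}$ for every $D$. For $y\in\T_N$ define the trigonometric polynomial
\[
F_n(y)=\sum_jz_j^n\sum_{l\in\Z}\chi(N\theta_j+2\pi Nl-y),\qquad\text{so that}\quad T_n=\int_{\T_N}F_n(y)\,dy .
\]
All moments of $F_n(y)$ are bounded.

Fix $R\ge0$. A \emph{cluster at $y$} is a product of one or two factors $F_n(y')$, with $|y'-y|\le R$ and $|n|\le\tau_2N$, whose total frequency is at least $\tau_1N$ in absolute value.

\begin{lemma}\label{cluster}
Fix $k\ge2$. Let $H_1,\dots,H_k$ be clusters at $y_1,\dots,y_k$, and let $\Delta_a=\min_{b\ne a}|y_a-y_b|$. Then
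\[
\Big|\E\prod_aH_a\Big|\le C\prod_a(1+\Delta_a)^{-\alpha}.
\]
\end{lemma}

\begin{proof}
The claim is trivial for bounded $N$, so we may take $N$ large. Let $L$ be a large constant, $x_a=y_a/N$ and $r_a=\Delta_a/4N$. Form $u$ as in Lemma \ref{energylem}, giving the profile at $x_a$ the sign of the total frequency of $H_a$. Omit the centers with $r_a<L/N$, and set $\ell_a=0$ for them. In all cases $|u(x_a)|=A\ell_a/N$ and $e^{\ell_a}\asymp1+\Delta_a$. Since $\|u\|_\infty\to0$ as $N\to\infty$, we may use \eqref{deform} with the parameter equal to $i$.

By \eqref{wlip}, $N|u(t)-u(x_a)|\le kA\log(1+N|t-x_a|)$. Taking $D$ large in the bound on $\chi$, each factor $F_n(y')$ of $H_a$, evaluated at $\theta+i\mathbf u$, has modulus at most
\[
Ce^{\epsilon N|u(x_a)|-nu(x_a)}\sum_j(1+N|\theta_j-x_a|)^{-2}.
\]
The sum has bounded moments. The product of the exponentials over the factors of $H_a$ is at most $e^{-A(\tau_1-2\epsilon)\ell_a}$. If $L$ is large enough, \eqref{energy} and Lemma \ref{energylem} give
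\[
\|M_i\|_{L^2}\le C\exp\Big((1+\epsilon)\frac{\beta\kappa^2A^2}8\sum_a\ell_a\Big).
\]
The Cauchy--Schwarz inequality and \eqref{alpha} finish the proof.
\end{proof}

For $R\ge1$ put
\[
Z_{n,n'}=\frac1N\iint_{|y-y'|\le R}F_n(y)F_{n'}(y')\,dy\,dy' .
\]
For fixed $R$, all moments of $Z_{n,n'}$ are bounded. The next proof uses nearest-neighbor graphs as in \cite{gp,jsw}.

\begin{lemma}\label{moments}
Fix $k\ge2$, and let $\tau_1N\le|n_a|\le\tau_2N$ for $1\le a\le k$. Then $|\E\prod_aT_{n_a}|\le CN^{k/2}$. Moreover, for fixed $R\ge1$ and $N\to\infty$,
\[
N^{-k/2}\,\E\prod_aT_{n_a}=\sum_\pi\E\prod_{\{a,b\}\in\pi}Z_{n_a,n_b}+O(R^{1-2\alpha})+o(1).
\]
Here $\pi$ runs over the pairings of $\{1,\dots,k\}$, and the constant in $O(\cdot)$ does not depend on $R$.
\end{lemma}

\begin{proof}
Write $\E\prod_aT_{n_a}=\int_{\T_N^k}\E\prod_aF_{n_a}(y_a)\,dy$. Bound the integrand by Lemma \ref{cluster}, with clusters of one factor and radius $0$. Split the domain according to the map that sends each point to its nearest neighbor. Almost everywhere, all cycles of this map have length two.

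Integrate out the points that are not on cycles, starting from the leaves. Each contributes at most $CN^{1-\alpha}=o(\sqrt N)$. Each cycle then contributes at most $CN\int_\R(1+|y|)^{-2\alpha}dy\le CN$. This proves the first claim. It also shows that the maps which are not pairings contribute $o(N^{k/2})$, and that pairings with some pair at distance more than $R$ contribute $O(N^{k/2}R^{1-2\alpha})$.

So we may restrict the integral to the union over $\pi$ of the sets on which all pairs of $\pi$ are within distance $R$. Two of these sets meet in volume $O_R(N^{k/2-1})$, and the integrand is bounded. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
By Lemma \ref{smallgap}, the integral in Lemma \ref{bochner} is at most $C\omega_\beta(\tau)$ for $\tau\ge2$. Together with Lemma \ref{plateau}, this gives
\begin{equation}\label{Jbound}
J_k(q_m)\le C\,\omega_\beta(km/N)\qquad\text{whenever }km\ge CN .
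\end{equation}
Since $\sum_k\omega_\beta(k\tau)\le C\omega_\beta(\tau)$ for $\tau\ge2$, part (a) follows from Theorem \ref{entropy}.

For (b), we have $\sin(\pi\beta/2)\ne0$ and $a_N\ge c$. By Lemma \ref{plateau} there is a constant $\tau_1>\kappa\sqrt\beta/2$ such that $|S_N(n)-1|\ge c(n/N)^{-1-\beta}$ for $n\ge\tau_1N$. Given $m\le\tau N$, choose a multiple $n=km$ in $[\tau_1N,(\tau_1+\tau)N]$, and let $Y(x)=N^{-1}|\sum_je^{ikx_j}|^2$. Then $\int Y\,d\mu=1$ and $\int Y^2d\mu\le2$. Also $\int Yq_m\,d\mu=S_N(n)$, and $\int Y^2q_m\,d\mu\le C$ by Lemma \ref{moments}. By Cauchy--Schwarz,
\[
c\le\Big|\int Y(q_m-1)\,d\mu\Big|^2\le2d(m)\int Y^2(q_m+1)\,d\mu\le C\,d(m).\qedhere
\]
\end{proof}

\section{Limiting distance for powers proportional to the dimension}\label{sec3}

We first find the limiting law of the traces. We then show that the traces carry all of the remaining dependence.

\begin{lemma}\label{clt}
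In the setting of Theorem \ref{main2}, the limit $S_\beta(\tau)=\lim S_N(m)$ exists, is finite, and depends only on $\beta$ and $\tau$. The sequence $(T_{km}/\sqrt N)_{k\ge1}$ converges in law to $\gamma_\sigma$, where $\sigma_k=S_\beta(k\tau)$.
\end{lemma}

\begin{proof}
Here $\kappa=1$, so we may take $\sqrt\beta/2<\tau_1<\tau$. Fix $R$, and let $n,n'$ be fixed nonzero integer multiples of $m$. We claim that $Z_{n,n'}$ converges in $L^2$ to a constant.

If $n+n'\ne0$, the integrand of $Z_{n,n'}$ is a cluster. Lemma \ref{cluster} with two clusters gives $\E|Z_{n,n'}|^2=O(1/N)$.

If $n'=-n$, then $Z_{n,n'}=N^{-1}H_\varphi$ for large $N$, where
\[
H_\varphi=\sum_{i,j}\sum_{l\in\Z}\varphi\big(N(\theta_i-\theta_j+2\pi l)\big),\qquad\varphi(y)=e^{iny/N}(\chi*\chi*\mathbf 1_{[-R,R]})(y).
\]
For any $\varphi$, Lemma \ref{count} gives $\|N^{-1}H_\varphi\|_{L^2}\le C\sup_y(1+y^2)|\varphi(y)|$. Since $n/N$ converges, it suffices to prove the claim for a fixed real $\varphi\in C_c^\infty(\R)$. By rotation invariance, $N^{-1}\E H_\varphi$ is the expectation of a sum, over pairs of points of $\{N\theta_j\}$, of a fixed continuous function with compact support. It converges by (F3), since the local counts have bounded moments.

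For the variance, let $g_1,\dots,g_N$ be the consecutive gaps, starting from $\theta_1$. Their density on the simplex $\sum g_l=2\pi$ is $e^{-W}$, where up to a constant
\[
W=-\beta\sum_{i<j}\log\sin\frac{g_i+\dots+g_{j-1}}2 .
\]
Every term is convex. Keeping only the cyclically adjacent pairs gives $\nabla^2W\ge\beta\sum_lg_l^{-2}dg_l^2$ on the tangent space, for $N\ge3$. Write each term of $H_\varphi$ as a function of the sum of the gaps along the short arc between its two points. Then $g_l|\partial_{g_l}H_\varphi|\le C\cN_l^2$, where $\cN_l$ counts the angles within $C/N$ of the initial point of the $l$th gap. By (F2),
\[
\Var H_\varphi\le C\,\E\sum_l\cN_l^4\le CN .
\]
This proves the claim.

By Lemma \ref{moments} with two factors, $S_N(m)=\E Z_{m,-m}+O(R^{1-2\alpha})+o(1)$. Letting $N\to\infty$ and then $R\to\infty$ gives the first assertion. The variables $Z_{n,n'}$ have bounded moments, so by the claim the expectations of products in Lemma \ref{moments} factor in the limit. Also $\E T_{km}=0$ and $\overline{T_n}=T_{-n}$. Letting $R\to\infty$ again, all mixed moments converge to those of $\gamma_\sigma$, as given by Wick's formula.
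\end{proof}

The next theorem upgrades a weak limit to a limit for the total variation distance. It does not refer to any particular ensemble. Put $X_k(x)=N^{-1/2}\sum_je^{ikx_j}$.

\begin{theorem}\label{upgrade}
For each large $N$, let $q=q^{(N)}$ be an admissible density on $\T^N$. Suppose that $J_k(q)\le\epsilon_k$ for a summable sequence $(\epsilon_k)$ independent of $N$. Suppose also that, under $q\,d\mu$, the sequence $(X_k)_{k\ge1}$ converges in law to a measure $\nu$ on $\mathbb C^{\mathbb N}$. Then
\[
\frac12\int|q-1|\,d\mu\longrightarrow d_{TV}(\nu,\gamma).
\]
\end{theorem}

\begin{proof}
We may pass to a subsequence along which the left side converges. Fix $0<\epsilon<1$. In this proof expectations and norms refer to $\mu$, and $\psi=\sqrt q$, $y$ and $\Phi$ are as in the proof of Theorem \ref{entropy}.

Split the $N+1$ gaps into $M$ consecutive blocks $B_l$, of sizes $b_l$ differing by at most one. Put
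\[
Y_l=\sum_{i\in B_l}y_i,\qquad W_l=\sqrt N\Big(Y_l-\frac{b_l}{N+1}\Big),\qquad\bar\psi(W)=\E[\psi\mid W].
\]
The vectors $(y_i/Y_l)_{i\in B_l}$ are uniform on their simplices, independent of each other, and independent of $W$. By Stirling's formula, the density of $W$ on the hyperplane $\sum W_l=0$ converges locally uniformly to a nondegenerate Gaussian density. Let $\mathcal B$ be a centered ball in this hyperplane. If $W\in\mathcal B$ and $N$ is large, then $1/(2M)\le Y_l\le2/M$ for all $l$.

\emph{Step 1: $\psi$ is close to $\bar\psi$.} The first inequality in \eqref{simplex} tensorizes over the blocks. It gives
\[
\Var(\psi\mid W)\le\sum_l\frac{4Y_l}{2b_l-1}\,\E\Big[\min_a\sum_{i\in B_l}y_i(\partial_{y_i}\psi-a)^2\,\Big|\,W\Big].
\]
For $W\in\mathcal B$ the prefactors are at most $C/N$, with $C$ absolute. The sum of the minima is the squared $L^2(dt/2\pi)$ distance from $\Phi$ to the functions that are constant on each block. Each block occupies an interval of length at most $4\pi/M$. Split $\Phi$ at frequency $M$, and apply the Poincar\'e inequality on these intervals to the low-frequency part. This bounds the squared distance by $C\sum_{k\ge1}\min\{1,k^2/M^2\}|\widehat\Phi(k)|^2$. By \eqref{parseval},
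\[
\E\big[(\psi-\bar\psi)^2;\,W\in\mathcal B\big]\le C\sum_k\min\{1,k^2/M^2\}\,\epsilon_k .
\]
Fix $M\ge2$ so that the right side is at most $\epsilon^2$. The densities $q$ have bounded entropy by Theorem \ref{entropy}, so they are uniformly integrable. We can therefore fix $\mathcal B$ so large that $\E[\psi^2;W\notin\mathcal B]\le\epsilon^2$ for all large $N$.

\emph{Step 2: compactness.} Differentiating with the vectors $(y_i/Y_l)$ held fixed gives
\[
\partial_{Y_l}\bar\psi=\E\Big[\sum_{i\in B_l}\frac{y_i}{Y_l}\,\partial_{y_i}\psi\,\Big|\,W\Big].
\]
A gradient along the hyperplane is unchanged if the same number is subtracted from every $\partial_{y_i}\psi$. So Jensen's inequality gives $|\nabla_W\bar\psi|^2\le2MN^{-1}\E[\cG(\psi)\mid W]$ on $\mathcal B$. By \eqref{parseval}, the functions $\bar\psi$ are bounded in $H^1(\mathcal B)$. By Rellich's theorem they converge in $L^2(\mathcal B)$ along a further subsequence. Hence there is a bounded Lipschitz function $\phi$, supported in $\mathcal B$ and independent of $N$, with $\|\psi-\phi(W)\|_2\le3\epsilon$ for large $N$ in this subsequence.

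\emph{Step 3: from $W$ to the traces.} The partial sums of the $Y_l$ are order statistics. By (F4), up to an error that tends to zero in probability, $W$ is a fixed linear function of the sums
\[
N^{-1/2}\sum_j\big(\mathbf 1_{x_j\le2\pi l/M}-l/M\big),\qquad1\le l<M .
\]
Truncating the Fourier series of the indicators at frequency $k_0$ changes these sums by $O(k_0^{-1/2})$ in $L^2$, uniformly in $N$. Taking $k_0$ large, we find a bounded continuous function $\Psi$ of $X_1,\dots,X_{k_0}$, independent of $N$, with $\|\psi-\Psi(X)\|_2\le4\epsilon$. It follows that
\[
\|q-\Psi(X)^2\|_1\le24\epsilon .
\]

Under $\mu$, the sequence $(X_k)$ converges in law to $\gamma$, by the central limit theorem. Testing the last bound against bounded continuous functions of finitely many coordinates shows that the signed measure $\nu-\Psi^2\gamma$ has total variation norm at most $24\epsilon$. Also $\|\Psi(X)^2-1\|_1\to\int|\Psi^2-1|\,d\gamma$. So the limit of $\frac12\|q-1\|_1$ is within $24\epsilon$ of $d_{TV}(\nu,\gamma)$. Since $\epsilon$ was arbitrary, the theorem follows.
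\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
We apply Theorem \ref{upgrade} to $q_m$. For $k$ larger than a constant, \eqref{Jbound} gives a summable bound on $J_k(q_m)$. For the finitely many other $k$, $J_k(q_m)$ is bounded by Lemmas \ref{bochner}, \ref{smallgap} and \ref{moments}. Since $X_k(m\theta)=T_{km}/\sqrt N$, Lemma \ref{clt} gives $\nu=\gamma_\sigma$. Hence $d(m)\to D_\beta(\tau)$.

Let $\beta$ be an even integer and $\tau\ge\beta/2$. Then $p$ is a trigonometric polynomial of degree $\beta(N-1)/2<\lceil\tau N\rceil$ in each angle. So $d(\lceil\tau N\rceil)=0$, and $D_\beta(\tau)=0$.

For all other $\beta$, positivity of $D_\beta$ follows from Theorem \ref{main1}(b). Lemma \ref{plateau} gives $|S_\beta(\tau)-1|\asymp\tau^{-1-\beta}$ for large $\tau$. The event $\{|X_1|>1\}$ and Pinsker's inequality give
\[
|e^{-1/\sigma_1}-e^{-1}|\le D_\beta(\tau)\le\Big(\frac12\sum_k(\sigma_k-1-\log\sigma_k)\Big)^{1/2}.
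\]
Both sides are of order $\tau^{-1-\beta}$.
\end{proof}

\begin{example}
Let $U$ be drawn from the circular orthogonal ensemble. Its limiting form factor is classical \cite{mehta}:
\[
S_1(\tau)=\begin{cases}2\tau-\tau\log(1+2\tau),&\tau\le1,\\[2pt]2-\tau\log\dfrac{2\tau+1}{2\tau-1},&\tau\ge1.\end{cases}
\]
So Theorem \ref{main2} gives the limiting distance explicitly for every $\tau>1/2$. Here $S_1(\tau)=1-\frac1{12}\tau^{-2}+O(\tau^{-4})$, in agreement with Lemma \ref{plateau}.

The conclusion also holds for the matrix itself. We can write $U=v\diag(z_j)v^{-1}$, with $v$ Haar-distributed on the orthogonal group and independent of $\theta$. In analogy with \cite{phillips}, the limit of $U^m$ for fixed $N$ is $v\diag(Y_j)v^{-1}$, with $Y_j$ independent and uniform on the circle. Each of these two matrices is obtained from its exchangeable spectrum by the same Markov kernel, and determines that spectrum up to order. Their total variation distance is therefore exactly $d(m)$.
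\end{example}

\section{Regarding the hypotheses}\label{hyp}

We first check the examples announced after Definition \ref{regular}.

\begin{example}\label{potential}
Let $f\propto\exp(-N\sum_jV(\theta_j))$, with $V:\T\to\R$ real-analytic. In a strip about the real axis, $\re V(t+iy)=V(t)+O(y^2)$, because the first-order term is purely imaginary. So the ensemble is $K$-regular, with $K$ depending only on $V$. Nothing is assumed about the support or the regularity of the equilibrium measure.
\end{example}

\begin{example}
Let $\mathcal P$ be a fixed noncommutative polynomial, and let $A_1,\dots,A_s$ be deterministic matrices of norm at most one. Let $U$ have density proportional to
\[
\exp\big(N\re\Tr\mathcal P(U,U^{-1},A_1,\dots,A_s)\big)
\]
with respect to the circular orthogonal ensemble. Write $U=v\diag(z_j)v^{-1}$, and call the exponent $W_v(\theta)$. The eigenangles in random order have density \eqref{density}, with $\beta=1$ and $f\propto\int e^{W_v}dv$.

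Since $U^*=U^{-1}$, the function $W_v$ is a real trigonometric polynomial. Its second derivative in a direction $y$ is $N$ times a fixed linear combination of traces, each with two factors $v\diag(y_j)v^{-1}$. The other factors have bounded norm when $\max_j|\im\theta_j|\le1$. So this derivative is at most $KN\sum_jy_j^2$ in modulus, with $K$ depending only on $\mathcal P$. As in Example \ref{potential}, $e^{W_v}$ satisfies the inequality of Definition \ref{regular}, and the inequality survives integration over $v$. Thus Theorem \ref{main1} applies at every coupling strength. The same argument works for the circular unitary and symplectic ensembles.
\end{example}

Three limitations remain. First, the restriction on $\beta$ in Theorem \ref{main1}(b) is necessary, by Theorem \ref{rains} and its extension to even $\beta$. Second, the uniform bound in Theorem \ref{main1}(a) is on the correct scale in $N$, but it decays more slowly in $m/N$ than the limit in Theorem \ref{main2}. We have not proved the rate $(N/m)^{1+\beta}$ uniformly in $N$.

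Third, we have not identified the limit for $\tau\le\sqrt\beta/2$. This bound is the point at which the decay in Lemma \ref{cluster} stops being integrable. It matches the prediction of Haldane \cite{haldane} that the harmonic of $\rho$ with integer frequency $l$, when present, decays like $|x|^{-4l^2/\beta}$. Some restriction is needed for Theorem \ref{main2} as stated: for $\beta=4$ the limiting form factor is $\frac\tau2-\frac\tau4\log|1-\tau|$ on $(0,2]$ \cite{mehta}, which is infinite exactly at $\tau=\sqrt\beta/2$.

\begin{thebibliography}{99}

\bibitem{bahadur} R. R. Bahadur, \emph{A note on quantiles in large samples}, Ann. Math. Statist. \textbf{37} (1966), 577--580.

\bibitem{bobkov} S. G. Bobkov and M. Ledoux, \emph{From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities}, Geom. Funct. Anal. \textbf{10} (2000), 1028--1052.

\bibitem{bmp} P. Bourgade, K. Mody and M. Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. \textbf{390} (2022), 1017--1079.

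\bibitem{bl} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. \textbf{22} (1976), 366--389.

\bibitem{ds} P. Diaconis and M. Shahshahani, \emph{On the eigenvalues of random matrices}, J. Appl. Probab. \textbf{31A} (1994), 49--62.

\bibitem{doering} M. D\"oring and W. Stannat, \emph{The logarithmic Sobolev inequality for the Wasserstein diffusion}, Probab. Theory Related Fields \textbf{145} (2009), 189--209.

\bibitem{dj} M. Duits and K. Johansson, \emph{Powers of large random unitary matrices and Toeplitz determinants}, Trans. Amer. Math. Soc. \textbf{362} (2010), 1169--1187.

\bibitem{gp} J. Gunson and L. S. Panta, \emph{Two-dimensional neutral Coulomb gas}, Comm. Math. Phys. \textbf{52} (1977), 295--304.

\bibitem{haldane} F. D. M. Haldane, \emph{Effective harmonic-fluid approach to low-energy properties of one-dimensional quantum fluids}, Phys. Rev. Lett. \textbf{47} (1981), 1840--1843.

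\bibitem{hkpv} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Determinantal processes and independence}, Probab. Surv. \textbf{3} (2006), 206--229.

\bibitem{jm} T. Jiang and S. Matsumoto, \emph{Moments of traces of circular beta-ensembles}, Ann. Probab. \textbf{43} (2015), 3279--3336.

\bibitem{jsw} J. Junnila, E. Saksman and C. Webb, \emph{Imaginary multiplicative chaos: moments, regularity and connections to the Ising model}, Ann. Appl. Probab. \textbf{30} (2020), 2099--2164.

\bibitem{ks} R. Killip and M. Stoiciu, \emph{Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles}, Duke Math. J. \textbf{146} (2009), 361--399.

\bibitem{li} Y. Li, \emph{Gaussian limits for traces of circular beta-ensembles}, arXiv:2610.01803.

\bibitem{ms} O. A. McBryan and T. Spencer, \emph{On the decay of correlations in $SO(n)$-symmetric ferromagnets}, Comm. Math. Phys. \textbf{53} (1977), 299--302.

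\bibitem{mehta} M. L. Mehta, \emph{Random matrices}, 3rd ed., Elsevier, 2004.

\bibitem{mw} C. E. Mueller and F. B. Weissler, \emph{Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere}, J. Funct. Anal. \textbf{48} (1982), 252--283.

\bibitem{phillips} D. Phillips, \emph{Asymptotics of powers of random elements of compact Lie groups}, arXiv preprint, 2022.

\bibitem{rains} E. M. Rains, \emph{High powers of random elements of compact Lie groups}, Probab. Theory Related Fields \textbf{107} (1997), 219--241.

\bibitem{rains2} E. M. Rains, \emph{Images of eigenvalue distributions under power maps}, Probab. Theory Related Fields \textbf{125} (2003), 522--538.

\bibitem{stannat} W. Stannat, \emph{On the validity of the log-Sobolev inequality for symmetric Fleming--Viot operators}, Ann. Probab. \textbf{28} (2000), 667--684.

\bibitem{webb} C. Webb, \emph{Linear statistics of the circular $\beta$-ensemble, Stein's method, and circular Dyson Brownian motion}, Electron. J. Probab. \textbf{21} (2016), no. 25.

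\end{thebibliography}

\end{document}
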